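\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}

\title{A One-Estimate Proof of Convergence for Private\\ Byzantine-Resilient Distributed Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ImprovDML framework of Liu, Zhao, Chai, Cheng and Wang combines noisy stochastic gradients with resilient vector consensus. Its main theorem bounds the learning error for non-convex losses under Byzantine attacks. We give a short, self-contained proof built on one estimate: a triangle inequality for the distance between the agents' messages and an exact gradient step from their average model. The consensus bound and the convergence bound both follow from it. The theorem as printed contains three arithmetic slips, and we show by explicit examples that it is false unless each is corrected. We prove the corrected theorem under the original assumptions, with coefficients that are all equal or smaller. The proof passes through a stronger inequality, which one of the examples attains in the limit.
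\end{abstract}

\section{INTRODUCTION}

In decentralized distributed machine learning (DML), agents train a common model by alternating local stochastic gradient descent (SGD) with exchanges between neighbors. These exchanges expose private data, and they give Byzantine agents a way to corrupt the model. Liu \emph{et al.}\ \cite{liu} answer the first threat with Gaussian noise and the second with resilient vector consensus (RVC), which keeps each aggregate in the convex hull of the normal agents' messages. Their main result, the convergence theorem \cite[Theorem 2]{liu}, says that after $K$ iterations the mean squared gradient is $O(1/\sqrt K)$ plus an explicit learning error.

The difficulty is that the attacker influences the aggregation weights after seeing the noise, so aggregation moves the average model in a biased way. The existing proof controls this movement through the spread of the messages around their own random mean. That requires comparing stochastic gradients of different losses at different points. We measure the messages from another center, the exact gradient step from the average model. Each stochastic gradient is then compared only with its own value at the average, and sampling noise, heterogeneity and privacy noise become a single term.

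\subsection{Related Work}

In \textbf{decentralized SGD}, it is standard to pair a consensus bound with a descent inequality for the average model \cite{lian,koloskova}, and we keep this plan. Triangle inequalities in a root-mean-square norm are used for convex problems by Larsson and Michelusi \cite{larsson} and by Kluger \emph{et al.}\ \cite{kluger}. The latter also bound the disagreement of local gradients by their distance to the exact gradient at the average, which is the closest precedent for our choice of center. Neither work involves adversarial weights.

In \textbf{Byzantine-resilient decentralized DML}, the closest work is that of Wu \emph{et al.}\ \cite{wu}. The parameters $\lambda$ and $\chi$ below come from there, and \cite{liu} adapts its proof. Ye \emph{et al.}\ \cite{ye} add privacy noise to that framework. Farhadkhani \emph{et al.}\ \cite{farhadkhani} identified contraction of the spread and bounded movement of the mean as the two properties an aggregation rule needs, and obtained a bound of the same type for a common initial model. Peng \emph{et al.}\ \cite{peng} give a refined analysis using the Perron vector of the mixing matrix. Here the matrix changes in every round, so no such fixed vector is available.

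In \textbf{optimization with inexact gradients}, the descent inequality for biased SGD is well known \cite{ajalloeian}, and Gaucher \emph{et al.}\ \cite{gaucher} treat server-based Byzantine learning from this viewpoint. Our descent step is the usual one, arranged as in \cite{wu,liu} to allow correlation between bias and noise.

\subsection{Main Contributions}

\begin{itemize}
\item We derive both the consensus theorem and the convergence theorem of \cite{liu} from one estimate, Lemma~\ref{lm:round}. The gradient-dispersion lemma that \cite{liu} imports from \cite{wu} is no longer needed, nor are the separate computations for the Gaussian noise.
\item We show that the printed convergence theorem needs three corrections to its coefficients. We prove the corrected statement in full, for non-convex losses, arbitrary initial models, time-varying directed graphs and adaptive attacks.
\end{itemize}

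Section~\ref{sec:problem} describes the setting. Section~\ref{sec:main} contains the proof and compares the result with the printed one. Section~\ref{sec:examples} gives the examples, which the proof does not use, and Section~\ref{sec:con} concludes. The privacy analysis of \cite{liu} is independent of its convergence theorem and is not treated here.

\textbf{Basic Notations:} We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|_{\mathrm S}$ for the spectral norm, and $\one$ for the all-ones vector. An \emph{array} $a=(a_1,\ldots,a_n)$ consists of $n$ random vectors in $\R^d$. Its average and its root-mean-square norm are
\[
\ol a=\frac1n\sum_i a_i,\qquad \|a\|=\Big(\frac1n\sum_i\E|a_i|^2\Big)^{1/2}.
\]
A single vector is identified with a constant array, so $\|\ol a\|\le\|a\|$. Matrices act by $(\M a)_i=\sum_j\M_{ij}a_j$. To \emph{square with weights} $p_j>0$, where $\sum_jp_j=1$, means to apply the scalar Cauchy--Schwarz inequality $(\sum_jt_j)^2\le\sum_jt_j^2/p_j$.

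\section{PROBLEM FORMULATION}\label{sec:problem}

\subsection{Network Model}

The normal agents are $1,\ldots,n$ (their number is written $\ol n$ in \cite{liu}). They share a time-varying directed graph with some Byzantine agents. At iteration $k$, agent $i$ has in-neighbors $\mathcal N_i(k)$, of which $\ol{\mathcal N}_i(k)$ are the normal ones. Byzantine messages may differ between recipients and may depend on everything that has happened, including the current samples and noise.

\subsection{Decentralized DML and the Algorithm}

Agent $i$ draws mini-batches $\xi_i$ from its finite dataset and has expected loss $f_i(x)=\E f_i(x;\xi_i)$. The objective is $f=\frac1n\sum_if_i$. For $k=0,\ldots,K-1$, the algorithm of \cite{liu} performs
\begin{align}
\tilde x_i(k)&=x_i(k)-\gamma\big[\nabla f_i(x_i(k);\xi_i(k))+\eta_i(k)\big],\label{eq:local}\\
x_i(k+1)&=\beta_i(k)s_i(k)+(1-\beta_i(k))\tilde x_i(k).\label{eq:agg}
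\end{align}
Here $\gamma>0$, $\eta_i(k)\sim N(0,\sigma^2I_d)$ and $0<\beta_i(k)<1$. Agent $i$ transmits $\tilde x_i(k)$, and $s_i(k)$ is the output of an RVC rule on the messages it receives. We regard the initial models as fixed; random ones are handled by conditioning.

\subsection{RVC Algorithms}

The defining property of an RVC rule is that, if fewer than $|\mathcal N_i(k)|/(d+1)$ in-neighbors are Byzantine, then
\begin{equation}\label{eq:rvc}
s_i(k)\in\operatorname{conv}\{\tilde x_j(k):j\in\ol{\mathcal N}_i(k)\}.
\end{equation}
One example is the centerpoint rule \cite{abbas}. Every closed half-space containing its output contains at least $|\mathcal N_i(k)|/(d+1)$ messages, hence a normal one, and this gives \eqref{eq:rvc}. By \eqref{eq:agg} and \eqref{eq:rvc}, each new model is a convex combination of normal messages. Thus
\begin{equation}\label{eq:matrix}
x(k+1)=\M(k)\tilde x(k)
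\end{equation}
for a random row-stochastic matrix $\M(k)$.

\section{MAIN RESULTS}\label{sec:main}

We list the assumptions, prove the basic estimate, and deduce consensus and convergence from it. The assumptions are Assumptions 1--6 of \cite{liu}.

\begin{assumption}[Lower bound]\label{as:lower}
$f^*=\inf f$ is finite.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i(\cdot\,;\xi_i)$ is $L$-Lipschitz. Hence so is $\nabla f$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{as:var}
For all $x$ and $i$,
\[
\E|\nabla f_i(x;\xi_i)-\nabla f_i(x)|^2\le\theta^2,\qquad
\frac1n\sum_j|\nabla f_j(x)-\nabla f(x)|^2\le\tau^2 .
\]
\end{assumption}
\begin{assumption}[Independence]\label{as:ind}
The mini-batches and noise vectors of an iteration are independent of one another and of the past.
\end{assumption}
\begin{assumption}[Connectivity]\label{as:mix}
The normal agents form a strongly connected graph, and a constant $\lambda\in(0,1]$ satisfies $\|(I-\frac1n\one\one^\top)\M(k)\|_{\mathrm S}^2\le1-\lambda$ for all $k$.
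\end{assumption}
\begin{assumption}[Few Byzantine agents]\label{as:byz}
Each normal agent $i$ has fewer than $|\mathcal N_i(k)|/(d+1)$ Byzantine in-neighbors at every iteration $k$.
\end{assumption}

In \cite{liu} the quantity $\frac1n|\M(k)^\top\one-\one|^2$ is called $\chi^2$ and is treated as a constant. We let $\chi^2$ be any constant that bounds it almost surely for all $k$. The consensus error, its root mean square, and the total noise level are given by
\[
\Delta(k)=\frac1n\sum_i|x_i(k)-\ol x(k)|^2,\qquad
\delta_k=\sqrt{\E\Delta(k)},\qquad
S=\sqrt{\theta^2+\tau^2+d\sigma^2}.
\]
All expectations below are finite, because the gradients grow at most linearly and $\M(k)$ has entries in $[0,1]$.

Fix an iteration $k$, omit it from the notation, and let $g=\nabla f(\ol x)$. We use three arrays:
\begin{align*}
v_i&=\tilde x_i-(\ol x-\gamma g) &&\text{(the message, seen from the exact step),}\\
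r_i&=\nabla f_i(x_i;\xi_i)-\nabla f_i(\ol x;\xi_i) &&\text{(the effect of disagreement),}\\
z_i&=\nabla f_i(\ol x;\xi_i)+\eta_i-g &&\text{(the gradient error at the average).}
\end{align*}

\begin{lemma}\label{lm:round}
Under Assumptions \ref{as:smooth}--\ref{as:ind},
\begin{equation}\label{eq:key}
\|v\|\le\delta_k+\gamma L\delta_k+\gamma S .
\end{equation}
Moreover $\ol v=-\gamma(\ol r+\ol z)$, where $\|\ol r\|\le L\delta_k$, $\E\langle g,\ol z\rangle=0$ and $\|\ol z\|^2\le(\theta^2+d\sigma^2)/n$.
\end{lemma}

\begin{proof}
By \eqref{eq:local}, $v=(x-\ol x)-\gamma r-\gamma z$, and smoothness gives $\|r\|\le L\delta_k$. Given the past, the $z_i$ are independent, with variances at most $\theta^2+d\sigma^2$ and means $\nabla f_i(\ol x)-g$. These means average to zero, which gives the claims about $\ol z$. Their mean square is at most $\tau^2$, which gives $\|z\|\le S$. Now \eqref{eq:key} is the triangle inequality.
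\end{proof}

A row-stochastic matrix fixes constant arrays, so \eqref{eq:matrix} reads
\begin{equation}\label{eq:round}
x(k+1)=(\ol x-\gamma g)+\M v .
\end{equation}
Subtracting the average from this identity will give consensus, and taking its average will give convergence.

\subsection{Consensus Analysis}

The contraction factor of \cite{liu} is
\[
\Lambda=(1-\lambda)\Big(\frac{2}{2-\lambda}+\frac{24\gamma^2L^2}{\lambda}\Big).
\]

\begin{theorem}[Consensus]\label{th:consensus}
Under Assumptions \ref{as:smooth}--\ref{as:byz}, if $\Lambda<1$, then
\[
\E\Delta(k)\le\Lambda^k\Delta(0)+\frac{4(1-\lambda)\gamma^2S^2}{\lambda(1-\Lambda)} .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:round}, Assumption~\ref{as:mix} and \eqref{eq:key},
\begin{equation}\label{eq:delta}
\delta_{k+1}=\|\M v-\ol{\M v}\|\le\sqrt{1-\lambda}\,(\delta_k+\gamma L\delta_k+\gamma S).
\end{equation}
Square with weights $1-\frac\lambda2,\frac\lambda4,\frac\lambda4$ to get $\delta_{k+1}^2\le\Lambda\delta_k^2+4(1-\lambda)\gamma^2S^2/\lambda$, and iterate.
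\end{proof}

\begin{remark}
This implies the bound in \cite[Theorem 1]{liu}, where the numerator is $2\gamma^2(8\theta^2+6\tau^2+2d\sigma^2)$. That bound and the constants derived from it also presuppose $\Lambda<1$. This condition is equivalent to $24(1-\lambda)(2-\lambda)\gamma^2L^2<\lambda^2$; the step-size threshold printed there has $\lambda$ in place of $\lambda^2$.
\end{remark}

\subsection{Convergence Analysis}

Let $F=f(\ol x(0))-f^*$ and $G_K=\frac1K\sum_{k=0}^{K-1}\E|\nabla f(\ol x(k))|^2$.

\begin{theorem}[Convergence]\label{th:convergence}
Under Assumptions \ref{as:lower}--\ref{as:byz}, if $\gamma\le\frac1{2L}$, then
\begin{equation}\label{eq:sharp}
G_K\le\frac{2F}{\gamma K}+\frac{2\gamma L(\theta^2+d\sigma^2)}{n}
+\frac1K\sum_{k=0}^{K-1}\Big(L\delta_k+\frac{\chi\delta_k}{\gamma}+\chi L\delta_k+\chi S\Big)^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:first}
G_K\le\frac{2F}{\gamma K}+\frac{2\gamma L\theta^2}{n}+A_1+A_2d\sigma^2+\frac{A_3}{K}\sum_{k=0}^{K-1}\E\Delta(k),
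\end{equation}
where $A_1=8\chi^2(\theta^2+\tau^2)$, $A_2=\frac1n+8\chi^2$ and $A_3=3L^2+\frac{2\chi^2}{\gamma^2}+24\chi^2L^2$. If also $\gamma=c/\sqrt K$ and $\Lambda<1$, then
\begin{equation}\label{eq:second}
G_K\le\frac{C_1}{\sqrt K}+\frac{C_2}{K}+C_3\chi^2(\theta^2+\tau^2)+C_4d\sigma^2+C_5,
\end{equation}
where
\begin{gather*}
C_1=\frac{2F}{c}+\frac{2cL\theta^2}{n},\qquad
C_2=3L^2(1+8\chi^2)\frac{\lambda\Delta(0)+4c^2S^2}{\lambda(1-\Lambda)},\\
C_3=\frac{8}{\lambda(1-\Lambda)},\qquad
C_4=C_3\chi^2+\frac1n,\qquad
C_5=\frac{2\chi^2\Delta(0)}{c^2(1-\Lambda)} .
\end{gather*}
\end{theorem}

\begin{proof}
Average \eqref{eq:round} and use $\ol v=-\gamma(\ol r+\ol z)$:
\[
\ol x(k+1)=\ol x-\gamma(g+e+\ol z),\qquad e=\ol r-\frac{\ol{\M v}-\ol v}{\gamma}.
\]
Since $\ol{\M v}-\ol v=\frac1n\sum_j(\M^\top\one-\one)_jv_j$, Cauchy--Schwarz gives $\|\ol{\M v}-\ol v\|\le\chi\|v\|$. It is applied to each outcome separately, so $\M$ may depend on $v$. Lemma~\ref{lm:round} now yields
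\[
\|e\|\le L\delta_k+\chi\delta_k/\gamma+\chi L\delta_k+\chi S .
\]
By smoothness, $|a+b|^2\le2|a|^2+2|b|^2$ and $\gamma^2L\le\gamma/2$,
\begin{align*}
f(\ol x(k+1))-f(\ol x)
&\le-\gamma\langle g,g+e+\ol z\rangle+\frac\gamma2|g+e|^2+\gamma^2L|\ol z|^2\\
&=\frac\gamma2\big(|e|^2-|g|^2\big)-\gamma\langle g,\ol z\rangle+\gamma^2L|\ol z|^2 .
\end{align*}
Take expectations using Lemma~\ref{lm:round} and sum over $k$. The left side telescopes to at least $-F$, which proves \eqref{eq:sharp}.

It remains to put \eqref{eq:sharp} in the two forms used in \cite{liu}. Squaring with weights $\frac13,\frac12,\frac1{24},\frac18$ and using $2\gamma L\le1$ gives \eqref{eq:first}. If $K\gamma^2=c^2$, the first two terms of \eqref{eq:first} add up to $C_1/\sqrt K$. By Theorem~\ref{th:consensus}, its last term is at most
\[
\Big(\frac{3L^2(1+8\chi^2)}{K}+\frac{2\chi^2}{c^2}\Big)
\frac{\lambda\Delta(0)+4(1-\lambda)c^2S^2}{\lambda(1-\Lambda)}
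\le\frac{C_2}{K}+C_5+(1-\lambda)C_3\chi^2S^2 .
\]
The remaining terms add up to $8\chi^2S^2+d\sigma^2/n$. Since $8\le\lambda C_3$, we obtain \eqref{eq:second}.
\end{proof}

\begin{remark}
The argument in \cite{liu} needs a bound on the dispersion of the stochastic gradients, quoted from \cite[Lemma 2]{wu}, and separate computations for the centered and the averaged Gaussian noise. It joins these by a three-vector Young inequality, whose parameter is tuned once for consensus and again for convergence. Lemma~\ref{lm:round} replaces all of this. The resulting inequalities \eqref{eq:delta} and \eqref{eq:sharp} involve no tuning, and weights enter only to reproduce the form of the constants in \cite{liu}.
\end{remark}

\subsection{Comparison with the Printed Statement}\label{sec:compare}

Theorem 2 of \cite{liu} asserts \eqref{eq:first} and \eqref{eq:second} with the same $C_1$ and $C_5$, and with the other coefficients replaced by
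\begin{gather*}
A_1'=\frac{12\chi^2(4\theta^2+3\tau^2)}{n},\qquad
A_2'=\frac3n+12\chi^2,\qquad
A_3'=\frac{3L^2}{n^2}+\frac{6\chi^2}{\gamma^2}+72\chi^2L^2,\\
C_2'=3L^2\Big(\frac1{n^2}+24\chi^2\Big)\frac{\lambda\Delta(0)+2c(8\theta^2+6\tau^2+2d\sigma^2)}{\lambda(1-\Lambda)},\\
C_3'=\frac{96}{c\lambda(1-\Lambda)}+\frac{48}{n},\qquad
C_4'=\frac{8\chi^2}{c\lambda(1-\Lambda)}+\frac{3+12\chi^2}{n}.
\end{gather*}
Three corrections are required, each traceable to one step of the derivation there.
\begin{enumerate}
\item[(i)] The factor $1/n$ must be removed from $A_1'$. It arises when a bound for one agent is summed over all agents without multiplying its constant term by $n$.
\item[(ii)] The factor $1/n^2$ must become $1$ in $A_3'$ and $C_2'$. The one-step inequality of \cite{liu} has $L^2$, which turns into $L^2/n^2$ upon summation over $k$.
\item[(iii)] The letter $c$ should be $c^2$ in $C_2'$, and $1$ in $C_3'$ and $C_4'$, because $K\gamma^2$ is evaluated there as $c$. Theorem~\ref{th:convergence} needs this change only when $c>1$.
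\end{enumerate}
After these corrections, every coefficient in Theorem~\ref{th:convergence} is at most its primed counterpart.

\section{NUMERICAL EXAMPLES}\label{sec:examples}

Two exactly solvable runs show that none of (i)--(iii) can be omitted. In both, $d=1$, $n\ge4$ is even, the gradients are exact and $\sigma=0$. Half of the normal agents have $\epsilon_i=1$ and the others have $\epsilon_i=-1$. Each hears all other normal agents and two Byzantine agents, and aggregates by the median, which is the centerpoint in dimension one.

Fix $\chi\in[0,1)$ and put $\pi_i=(1+\chi\epsilon_i)/n$ and $\beta_i=1-\pi_i$. In both runs, $\tilde x_j$ depends on $j$ only through $\epsilon_j$. The Byzantine agents send agent $i$ the values $\tilde x_i$ and $m_i=\sum_{j\ne i}\pi_j\tilde x_j/\beta_i$. Agent $i$ thus receives $n/2$ copies of each of the two normal values, and the value $m_i$ between them. The median is $m_i$, so $\M=\one\pi^\top$. This matrix has $\frac1n|\M^\top\one-\one|^2=\chi^2$, $\lambda=1$ and $\Lambda=0$, and it gives $\Delta(k)=0$ for $k\ge1$.

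\subsection{Biased Weights}

Let $\chi>0$ and $f_i(x)=\frac12(x-\epsilon_i)^2$, a quadratic instance of the kind considered in \cite[Section IV-C]{wu}. Then $L=\tau=1$, $\theta=0$ and $f'(x)=x$. Since $\sum_j\pi_j\epsilon_j=\chi$, agents that start at $x_i(0)=\chi$ stay there. Hence $G_K=\chi^2$ for every $K$.

As $K\to\infty$, the printed form of \eqref{eq:first} gives the bound $36\chi^2/n$, which fails for $n>36$. The printed form of \eqref{eq:second} gives $(96/c+48/n)\chi^2$, which fails for $c=n=200$. So (i) and (iii) are both needed. The right side of \eqref{eq:sharp} tends to exactly $\chi^2$.

For rules specified only by \eqref{eq:rvc}, the factor $1/n$ cannot be kept on the $\theta^2$ part of $A_1'$ either. Draw the $\epsilon_i$ as fresh independent fair signs in each round, so that $\theta=1$ and $\tau=0$. Take $\M=\one\pi^\top$ with $\pi_i=(1+\chi(\epsilon_i-\ol\epsilon))/n$ and $0<\chi<\frac12$. If all agents start at $\E\sum_j\pi_j\epsilon_j=\chi(1-1/n)$, then $\E\ol x(k)$ keeps this value. Thus $G_K\ge\chi^2(1-1/n)^2$, whereas the printed form of \eqref{eq:first} tends to $(48\chi^2+2\gamma)/n$.

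\subsection{Initial Disagreement}

Let $\chi=0$, and give every agent the loss $f$ with $f(0)=0$ and $f'(x)=\max\{x,x/2\}$. Then $L=1$ and $\theta=\tau=0$. Take $x_i(0)=\epsilon_i$, $\gamma=\frac12$ and $K=2$, so that $F=0$ and $\Delta(0)=1$. The first messages are $\frac12$ and $-\frac34$. Hence $\ol x(1)=-\frac18$ and $G_2=\frac1{512}$. Both printed bounds equal $3/(2n^2)$, which is smaller for $n\ge28$. So (ii) is needed.

All these violations are strict at some finite $K$. With the same matrices, they therefore persist when the parameters set to zero among $\theta,\tau,\sigma$ are made small and positive.

\section{CONCLUSIONS}\label{sec:con}

One round of ImprovDML is an exact gradient step from the average model plus the array $\M v$, and a triangle inequality bounds $v$. The centered part of $\M v$ is the next consensus error, and its average is the error in the descent step. This gives the convergence theorem of \cite{liu}, with its three necessary corrections, under the original assumptions and with no loss in any coefficient.

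\end{document}
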